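\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}

\title{Complexity of stable and unstable equilibria\\ of large random systems by elementary means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N$ degrees of freedom which relax at a common rate and are coupled by a homogeneous isotropic Gaussian field, in the phase where the mean number of equilibria is exponentially large. Ben Arous, Fyodorov and Khoruzhenko found the exponential growth rates of the mean numbers of stable equilibria and of equilibria with at most a given fraction of unstable directions. Their derivation relies on a conjectured refinement of a large deviation principle. We prove these formulas unconditionally whenever the coupling has a gradient component, and also for divergence-free coupling away from one threshold value of the index. The proof uses no logarithmic potential theory and no eigenvalue correlation functions. One Gaussian integral compares the real parts of the eigenvalues of the Jacobian with the spectrum of a symmetric matrix, and gives the upper bound. A diagonal rescaling of the Hessenberg form gives the lower bound. Pre-exponential factors are not addressed.
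\end{abstract}

\noindent\textbf{Keywords:} random dynamical systems $|$ instability index $|$ Kac--Rice formula $|$ real elliptic ensemble

\bigskip

May observed in 1972 that an equilibrium of a large randomly coupled system loses its stability once the coupling is strong enough \cite{May}. His argument is linear and concerns one equilibrium. Fyodorov and Khoruzhenko \cite{FK} proposed a nonlinear model in which all equilibria can be counted, and showed that their mean number becomes exponentially large at May's threshold. Ben Arous, Fyodorov and Khoruzhenko \cite{BFK} then sorted these equilibria by stability. They found a second transition, at which the mean number of stable equilibria changes from exponentially small to exponentially large. For gradient flows such counts were already available \cite{BD,FW,ABC}.

Without a gradient structure the Jacobian has complex eigenvalues, and ref.~\cite{BFK} treats them as a Coulomb gas in the plane. It uses a large deviation principle for this gas, extending ref.~\cite{BZ}, together with the logarithmic potential of the elliptic law and a saddle-point analysis of the eigenvalue densities. It also assumes a conjectured form for the subleading term of a large deviation probability, and the continuity of a constrained potential.

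The closest mathematical work is by Garcia \cite{Garcia}, who obtained the analogous exponents for a flow on the sphere; see Kivimae \cite{Kivimae} for concentration in that model. Garcia needs no subleading term. As in ref.~\cite{ABC}, it is enough to know that an atypical spectrum is superexponentially unlikely, and we use the same observation. His argument still rests on the planar large deviation principle and the potential of the ellipse, and it adds a second large deviation principle for the rightmost eigenvalues. Both kinds of large deviations have recently been studied in greater detail \cite{Bouali,BLO}.

Here we show that none of this machinery is needed for the count. Stability depends only on the real parts of the eigenvalues, and these can be compared directly with the eigenvalues of the Gaussian Orthogonal Ensemble (GOE). The matching lower bound comes from linear algebra and a three-term recurrence.

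\subsection*{Model and counting functions}

The system is
\begin{equation}\label{model}
\dot{\mathbf x}=-\mu\mathbf x+f(\mathbf x),\qquad
f_i=-\frac{\partial V}{\partial x_i}+\frac1{\sqrt N}\sum_{j=1}^N\frac{\partial A_{ij}}{\partial x_j},\qquad \mathbf x\in\R^N,\quad\mu>0 .
\end{equation}
The scalar $V$ and the antisymmetric matrix $A$ are independent centred Gaussian fields with smooth realizations. With angle brackets denoting expectation, their covariances are
\[
\langle V(\mathbf x)V(\mathbf y)\rangle=v^2\Gamma_V(|\mathbf x-\mathbf y|^2),\qquad
\langle A_{ij}(\mathbf x)A_{kl}(\mathbf y)\rangle=a^2\Gamma_A(|\mathbf x-\mathbf y|^2)(\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk}),
\]
where $\Gamma_V''(0)=\Gamma_A''(0)=1$. We let $N\to\infty$ at fixed values of
\[
\tau=\frac{v^2}{v^2+a^2},\qquad m=\frac{\mu}{2\sqrt{N(v^2+a^2)}} .
\]
The coupling is a gradient for $\tau=1$ and is divergence-free for $\tau=0$.

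Let $J=(\partial f_i/\partial x_j)$. For an equilibrium of Eq.~\ref{model}, let $\kappa$ be the number of eigenvalues of $J-\mu$ with positive real part. We write $\cN(\alpha,\beta)$ for the number of equilibria whose instability index $\kappa/N$ lies in $[\alpha,\beta]$. In the notation of ref.~\cite{BFK}, the numbers of all, of stable and of $\alpha$-stable equilibria are
\[
\cN_{eq}=\cN(0,1),\qquad \cN_{st}=\cN(0,0),\qquad \cN_{st}^{(\alpha)}=\cN(0,\alpha).
\]

\subsection*{Complexity exponents and the phase diagram}

Let $\omega$ be the semicircle law on $[-1,1]$ and put $F(s)=\omega((s,\infty))$. Thus $F(s)=\frac1\pi(\arccos s-s\sqrt{1-s^2})$ for $|s|\le1$. For $0\le\alpha\le1$, define $m_\alpha\in[-1,1]$ by $F(m_\alpha)=\alpha$. Finally, let
\[
\Sigma_{eq}(m)=\tfrac12(m^2-1)-\ln m .
\]

\begin{theorem}
Let $0<m<1$, and let either $0\le\alpha<\beta\le1$ or $\alpha=\beta=0$. Denote by $d$ the distance from $m$ to the interval $[m_\beta,m_\alpha]$. If $0<\tau\le1$, then
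\begin{equation}\label{main}
\lim_{N\to\infty}\frac1N\ln\langle\cN(\alpha,\beta)\rangle=\Sigma_{eq}(m)-\frac{1+\tau}{2\tau}\,d^2 .
\end{equation}
If $\tau=0$, the limit is $-\infty$ when $d>0$, and it is $\Sigma_{eq}(m)$ when $m_\beta<m<m_\alpha$.
\end{theorem}

For $0<\tau\le 1$, Eq.~\ref{main} contains the exponents of ref.~\cite{BFK} for $\langle\cN_{st}\rangle$ and $\langle\cN_{st}^{(\alpha)}\rangle$:
\[
\Sigma_{st}=\Sigma_{eq}-\frac{1+\tau}{2\tau}(1-m)^2,\qquad
\Sigma_{st}^{(\alpha)}=\Sigma_{eq}-\frac{1+\tau}{2\tau}\max(m_\alpha-m,0)^2 .
\]
The first of these has the sign of $\tau-\tau_0(m)$, where
\[
\tau_0(m)=-\frac{(1-m)^2}{2(1-m+\ln m)} .
\]
Above this curve stable equilibria are exponentially numerous on average. Below it, Markov's inequality shows that the probability of having even one is exponentially small. Dividing by $\langle\cN_{eq}\rangle$ and letting $\beta\downarrow\alpha$ after $N\to\infty$ gives the exponent $-\frac{1+\tau}{2\tau}(m_\alpha-m)^2$ of the annealed density of the index.

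\subsection*{Discussion}

The theorem concerns exponential rates of mean values. Ref.~\cite{BFK} also attaches a pre-exponential factor to the density of the index by normalizing an ansatz, and extrapolates the result towards $m=1$. We do not prove those refinements. The large deviation conjecture made there is neither used nor settled. Typical counts are a separate question, and a replica calculation predicts that they are smaller than the means when $\tau>0$ \cite{LLR}.

The proof has two steps beyond the usual Kac--Rice reduction. The first, Proposition~\ref{p1}, starts from the classical fact that Gaussian averaging leaves the Vandermonde determinant unchanged. We centre the Gaussian at the complex eigenvalues and take absolute values. The imaginary parts then cancel against the Gaussian weight, and what remains is the GOE density. We have not met this use of the identity elsewhere.

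The second step, Proposition~\ref{p2}, uses the reduction of Gaussian matrices introduced by Trotter \cite{Trotter}, which was applied to Ginibre matrices in ref.~\cite{KV}. Bounding the spectrum by the row sums of a reduced matrix goes back to Silverstein \cite{Silverstein}. We add a geometric rescaling, which makes the Hessenberg matrix almost tridiagonal. The limit of the spectral radius is known \cite{OR}, but here the bound we need comes out of the same estimate as the determinant.

\subsection*{Materials and Methods}

The real elliptic ensemble consists of centred Gaussian $N\times N$ matrices $X=X_N$ with
\[
\langle X_{ij}X_{kl}\rangle=\delta_{ik}\delta_{jl}+\rho\,\delta_{il}\delta_{jk},\qquad -1<\rho\le1 .
\]
The case $\rho=1$ is the GOE. We write $z_j=x_j+iy_j$ for the eigenvalues, $\Delta(z)=\prod_{i<j}(z_j-z_i)$, and $k(X,t)=\#\{j:x_j>t\}$. The letter $c$ denotes positive constants independent of $N$. We quote three standard results.

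\medskip\noindent
(I) \emph{Kac--Rice formula} \cite[Theorems 6.2, 6.4 and Proposition 6.5]{AW}. Let $G:\R^N\to\R^N$ be a smooth Gaussian field such that each $G(\mathbf x)$ has a density $p_{\mathbf x}$. For Borel $\psi\ge0$,
\[
\Big\langle\sum_{G(\mathbf x)=0}\psi(G'(\mathbf x))\Big\rangle
=\int\big\langle\psi(G'(\mathbf x))\,|\det G'(\mathbf x)|\ \big|\ G(\mathbf x)=0\big\rangle\,p_{\mathbf x}(0)\,d\mathbf x .
\]
(The passage from bounded continuous to Borel $\psi$ is the usual monotone class argument.)

\medskip\noindent
(II) \emph{Joint density of the eigenvalues} \cite{LS,FN}. Describe a spectrum by the unordered sets of its real eigenvalues and of its eigenvalues in the upper half-plane. For $|\rho|<1$, its density with respect to Lebesgue measure on these configurations is
\begin{equation}\label{jpdf}
P(z)=\frac{|\Delta(z)|}{Z_N}\prod_{y_j=0}e^{-\frac{x_j^2}{2(1+\rho)}}
\prod_{y_j>0}2\,e^{\frac{y_j^2-x_j^2}{1+\rho}}\erfc\Big(\frac{\sqrt2\,y_j}{\sqrt{1-\rho^2}}\Big),
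\end{equation}
where $Z_N=Z_N(\rho)=(1+\rho)^{N/2}\prod_{l=1}^N2^{l/2}\Gamma(l/2)$. For $\rho=1$ the same formula holds with all eigenvalues real. Thus the GOE eigenvalues $u\in\R^N$, listed in random order, have density $|\Delta(u)|e^{-|u|^2/4}/(N!\,Z_N(1))$.

\medskip\noindent
(III) \emph{Wigner's theorem with Gaussian concentration} \cite[Theorems 2.1.1 and 2.3.5]{AGZ}. For bounded Lipschitz $\varphi$, $\delta>0$ and large $N$, the GOE eigenvalues satisfy
\begin{equation}\label{goe}
\Pr\Big\{\Big|\frac1N\sum_j\varphi\Big(\frac{u_j}{2\sqrt N}\Big)-\int\varphi\,d\omega\Big|>\delta\Big\}\le e^{-cN^2}.
\end{equation}

\medskip
We reduce the count to a matrix average as in ref.~\cite{FK}, keeping the corrections of order $1/N$. The covariance of $f(\mathbf x)$ and $f(\mathbf y)$ is an even function of $\mathbf x-\mathbf y$, so $f(\mathbf x)$ and $J(\mathbf x)$ are independent. The covariance matrix of $f(\mathbf x)$ is a positive multiple of the identity. Differentiating the covariances of $V$ and $A$ four times gives
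\[
\langle J_{ij}J_{kl}\rangle=\sigma^2\big[\delta_{ik}\delta_{jl}+\rho\,(\delta_{il}\delta_{jk}+\delta_{ij}\delta_{kl})\big],\qquad
\sigma^2=4\Big(v^2+a^2+\frac{a^2}N\Big),\quad \rho=\frac{4}{\sigma^2}\Big(v^2-\frac{a^2}N\Big).
\]
From now on $\rho$ has this value, and we put $\hat m=\mu/(\sigma\sqrt N)$ and $R=(1+\rho)\sqrt N$. Note that $\rho=\tau+O(1/N)$ and $\hat m=m+O(1/N)$.

Comparing covariances, we see that $J-\mu$ has the law of $\sigma(X-t)$ for the following scalar $t$.
\begin{itemize}
\item If $\tau>0$ and $N$ is large, $t$ is independent of $X$ and Gaussian, with mean $\hat m\sqrt N$ and variance $\rho$.
\item If $\tau=0$, then $\rho=-1/(N+1)$ and $t=\hat m\sqrt N+N^{-1}\Tr X$.
\end{itemize}
Apply (I) to $G=f-\mu\mathbf x$. The law of $J(\mathbf x)$ does not depend on $\mathbf x$, and $\int p_{\mathbf x}(0)\,d\mathbf x=\mu^{-N}$. Therefore
\begin{equation}\label{KR}
\langle\cN(\alpha,\beta)\rangle=(\hat m\sqrt N)^{-N}\Big\langle|\det(t-X)|\ \mathbf 1\{\alpha\le k(X,t)/N\le\beta\}\Big\rangle_{X,t}.
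\end{equation}

We also use the device of regarding $t$ as one more real eigenvalue \cite{EKS,FK,Garcia}. Multiplying Eq.~\ref{jpdf} by $|\det(t-X)|\,e^{-t^2/2(1+\rho)}$ gives $Z_{N+1}/Z_N$ times the density for $X_{N+1}$ at the enlarged spectrum. Each such spectrum arises once for each of its real points. So, for every interval $I\subseteq\R$,
\begin{equation}\label{add}
\int_I\langle|\det(t-X)|\rangle_X\,e^{-\frac{t^2}{2(1+\rho)}}\,dt
=\frac{Z_{N+1}}{Z_N}\,\big\langle\#\{\text{eigenvalues of $X_{N+1}$ in }I\}\big\rangle .
\end{equation}
The last average is at most $N+1$, and Stirling's formula gives $Z_{N+1}/Z_N=(N/e)^{N/2}e^{O(1)}$. The rest of the proof is given in full below.

\bigskip
\begin{center}\Large\bfseries Supplementary Information\end{center}

\section{Real parts of the eigenvalues in the real elliptic ensemble}

\begin{proposition}\label{p1}
Let $0\le\tau\le1$ and $\varepsilon>0$. For large $N$, the event
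\[
B_\varepsilon=\Big\{\sup_{s\in\R}\big|k(X,Rs)/N-F(s)\big|>\varepsilon\Big\}
\]
has probability at most $e^{-cN^2}$.
\end{proposition}

\begin{proof}
Since $F$ is continuous, the indicators of half-lines can be bracketed, to any accuracy in $L^1(\omega)$, by finitely many bounded Lipschitz functions. So it suffices to fix one such function $\varphi$, with Lipschitz constant $L$, and to show for each $\delta>0$ that the event
\begin{equation}\label{bad}
\Big|\frac1N\sum_j\varphi(x_j/R)-\int\varphi\,d\omega\Big|>2\delta
\end{equation}
has probability at most $e^{-cN^2}$. For $\tau=1$ this is (III). Let $\tau<1$, and let $x,y\in\R^N$ be the vectors of real and imaginary parts of all $N$ eigenvalues. Using $\erfc(w)\le e^{-w^2}$ for $w\ge0$ in Eq.~\ref{jpdf}, we get
\begin{equation}\label{gauss}
P(z)\le\frac{2^N}{Z_N}\,|\Delta(z)|\exp\Big(-\frac{|x|^2}{2(1+\rho)}-\frac{|y|^2}{2(1-\rho)}\Big).
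\end{equation}

For every $z\in\mathbb C^N$,
\begin{equation}\label{heat}
\Delta(z)=\big(2\pi(1-\rho)\big)^{-N/2}\int_{\R^N}\Delta(u)\exp\Big(-\frac{\sum_j(u_j-z_j)^2}{2(1-\rho)}\Big)\,du .
\end{equation}
To see this, integrate $\Delta(u)=\det(u_j^{\,l-1})$ row by row. The entry $u_j^{\,l-1}$ becomes a monic polynomial of degree $l-1$ in $z_j$, and column operations remove its lower terms.

Now take absolute values in Eq.~\ref{heat}. Since $\operatorname{Re}(u_j-z_j)^2=(u_j-x_j)^2-y_j^2$, the imaginary parts cancel exactly on substitution into Eq.~\ref{gauss}. For the real parts we have
\[
\frac{|x|^2}{2(1+\rho)}+\frac{|u-x|^2}{2(1-\rho)}=\frac{|u|^2}4+\frac{|x-\frac{1+\rho}2u|^2}{1-\rho^2}.
\]
The factor $|\Delta(u)|e^{-|u|^2/4}$ is the GOE weight, and $N!\,Z_N(1)/Z_N(\rho)=e^{O(N\ln N)}$. Hence, uniformly in $z$,
\begin{equation}\label{compare}
P(z)\le e^{O(N\ln N)}\,\Big\langle\exp\Big(-\big|x-\tfrac{1+\rho}2u\big|^2\Big)\Big\rangle_{u\in\mathrm{GOE}} .
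\end{equation}

Suppose that $x$ satisfies Eq.~\ref{bad}. If $u$ lies outside the event in Eq.~\ref{goe}, then
\[
\delta N\le\sum_j\Big|\varphi\Big(\frac{x_j}R\Big)-\varphi\Big(\frac{u_j}{2\sqrt N}\Big)\Big|\le\frac{L}{1+\rho}\,\big|x-\tfrac{1+\rho}2u\big| .
\]
So the average in Eq.~\ref{compare} is at most $e^{-cN^2}$, and the same is true of $P(z)$ with a smaller $c$. The configurations with all $|z_j|\le N^2$ have total volume $e^{O(N\ln N)}$. Any other configuration requires some $|X_{ij}|>N$, which has probability at most $2N^2e^{-N^2/4}$. Integrating $P$ completes the proof.
\end{proof}

\section{Spectral radius and determinant from the Hessenberg form}

\begin{proposition}\label{p2}
Let $0\le\tau\le1$ and $0<|s|\le1$. If $\tau=1$, assume that $|s|=1$.
\begin{itemize}
\item[(a)] With probability tending to one, all eigenvalues of $X$ have modulus less than $R+N^{1/3}$.
\item[(b)] Let $t$ be a real random variable which is either independent of $X$ or a function of $\Tr X$. Suppose that $|t|\ge R|s|+N^{1/3}$ with probability tending to one. Then, with probability tending to one,
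\[
|\det(t-X)|\ge(N/e)^{N/2}\exp\Big(\tfrac12N(1+\tau)s^2-o(N)\Big).
\]
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Hessenberg form.} We can write
\[
X_N=\begin{pmatrix}X_{N-1}&\rho b+g\\ b^T&g_{NN}\end{pmatrix},
\]
where $X_{N-1}$, $b$, $g$ and $g_{NN}$ are independent, $b$ is a standard Gaussian vector, and $g$ has independent $N(0,1-\rho^2)$ entries. Conjugate by an orthogonal map of the first $N-1$ coordinates which sends $b$ to $|b|e_{N-1}$. The pair $(X_{N-1},g)$ keeps its law and remains independent of $b$. Now repeat with the block $X_{N-1}$. The later maps fix $e_{N-1}$ and $e_N$, and they are independent of $g$. Thus $X$ is similar to a matrix $H$ with
\[
H_{j+1,j}=\chi_j,\qquad H_{ij}=g_{ij}+\rho\,\chi_i\,\delta_{j,i+1}\quad(i\le j),\qquad H_{ij}=0\quad(i>j+1).
\]
All the $\chi_j$ and $g_{ij}$ are independent. Here $\chi_j$ is the length of a standard Gaussian vector in $\R^j$, and $g_{ij}$ is a centred Gaussian of variance $1-\rho^2$ for $i<j$ and $1+\rho$ for $i=j$. By Gaussian tail bounds, the event
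\[
\mathcal E=\big\{|g_{ij}|\le\ln N\ \text{ and }\ |\chi_j-\sqrt j|\le\ln N\ \text{ for all }i,j\big\}
\]
has probability tending to one.

\emph{Rescaling.} Let $n=\lfloor s^2N\rfloor$ and let $H_n$ be the upper left $n\times n$ block of $H$. Conjugating $H_n$ by $\operatorname{diag}(q,q^2,\dots,q^n)$, with $q=1-N^{-1/4}$, multiplies $H_{ij}$ by $q^{\,j-i}$. Write the result as $T+E$, where the only nonzero entries of $T$ are $T_{j+1,j}=\sqrt j$ and $T_{j,j+1}=\tau\sqrt j$. Let $\|\cdot\|$ be the maximal absolute row sum. On $\mathcal E$,
\[
\|T\|\le(1+\tau)\sqrt n\le R|s|+o(1),\qquad
\|E\|\le\ln N\sum_{l\ge0}q^l+O(N^{1/4})=O(N^{1/4}\ln N).
\]
Hence $\|(t-T)^{-1}E\|=o(1)$, uniformly over complex $t$ with $|t|\ge R|s|+N^{1/3}$. For all such $t$,
\begin{equation}\label{pert}
|\det(t-H_n)|\ge(1-o(1))^n\,|\det(t-T)|>0 .
\end{equation}
Taking $s=1$ proves (a).

\emph{The tridiagonal determinant.} We claim that
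\begin{equation}\label{tri}
|\det(t-T)|\ge n^{n/2}e^{n\tau/2}\qquad\text{for real $t$ with }|t|\ge(1+\tau)\sqrt n .
\end{equation}
The leading minors of $t-T$ satisfy $p_0=1$, $p_1=t$ and $p_{j+1}=tp_j-\tau jp_{j-1}$. By parity we may take $t>0$, and the case $\tau=0$ is trivial. For $0\le w\le1$, let $r(w)$ be the larger root of $r+\tau w/r=1+\tau$. It decreases from $1+\tau$ to $1$. Then $p_{j+1}/p_j\ge\sqrt n\,r(j/n)$ for $0\le j<n$. Indeed, this holds for $j=0$, and by induction and the monotonicity of $r$,
\[
\frac{p_{j+1}}{p_j}=t-\tau j\,\frac{p_{j-1}}{p_j}\ge\sqrt n\Big(1+\tau-\frac{\tau j/n}{r(j/n)}\Big)=\sqrt n\,r(j/n).
\]
Multiplying these inequalities and integrating by parts, with $w=r(1+\tau-r)/\tau$, we obtain Eq.~\ref{tri}:
\[
\frac1n\ln\frac{p_n}{n^{n/2}}\ge\int_0^1\ln r(w)\,dw=\int_1^{1+\tau}\frac{1+\tau-r}{\tau}\,dr=\frac\tau2 .
\]
If $|s|=1$, then $n=N$, and Eqs~\ref{pert} and \ref{tri} prove (b).

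\emph{One cofactor.} Let $|s|<1$, so that $\tau<1$ and, for large $N$, $n+1<N$. Deleting row $n+1$ and column $N$ from $t-H$ leaves a block triangular matrix. Its first diagonal block is $t-H_n$, and its second is triangular with diagonal $-\chi_{n+1},\dots,-\chi_{N-1}$. Therefore
\[
\det(t-H)=C\,g_{n+1,N}+C',\qquad |C|=|\det(t-H_n)|\,\chi_{n+1}\cdots\chi_{N-1}.
\]
The variable $g_{n+1,N}$ does not enter $\Tr X=\Tr H$, so it is independent of $(t,C,C')$. Its density is bounded uniformly in $N$. It follows that $|\det(t-H)|\ge|C|/N$, except with probability $O(1/N)$. On $\mathcal E$, the product of the $\chi_j$ equals $e^{o(N)}\sqrt{N!/n!}$. By Eqs~\ref{pert} and \ref{tri} and Stirling's formula,
\[
|C|\ge e^{o(N)}\,n^{n/2}e^{n\tau/2}\sqrt{N!/n!}=e^{o(N)}(N/e)^{N/2}e^{n(1+\tau)/2}.\qedhere
\]
\end{proof}

\section{Average number of equilibria with index in a given interval}\label{s3}

We now prove the theorem for $0<\tau<1$. Both bounds use the identity
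\begin{equation}\label{square}
\frac{t^2}{2(1+\rho)}-\frac{(t-\hat m\sqrt N)^2}{2\rho}=N\Big[\frac{\hat m^2}2-\frac{1+\rho}{2\rho}(s-\hat m)^2\Big],\qquad t=Rs .
\end{equation}

\emph{Upper bound.} Each entry of $t-X$ is Gaussian, with mean $O(\sqrt N)$ and bounded variance. Expanding the determinant and applying H\"older's inequality gives $\langle\det(t-X)^2\rangle\le e^{O(N\ln N)}$. By the Cauchy--Schwarz inequality, an event of probability at most $e^{-cN^2}$ contributes at most $e^{-cN^2/3}$ to Eq.~\ref{KR} for large $N$. By Proposition~\ref{p1} we may therefore discard $B_\varepsilon$.

Outside $B_\varepsilon$, the indicator in Eq.~\ref{KR} vanishes unless $t/R$ belongs to
\[
S_\varepsilon=\{s:\ \alpha-\varepsilon\le F(s)\le\beta+\varepsilon\}.
\]
On this set we bound the Gaussian density of $t$ by Eq.~\ref{square}, and then apply Eq.~\ref{add} with $I=\R$:
\[
\langle\cN(\alpha,\beta)\rangle\le e^{-cN^2/3}+
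\frac{(N+1)Z_{N+1}}{\sqrt{2\pi\rho}\,(\hat m\sqrt N)^{N}Z_N}\,
\exp\Big(N\Big[\frac{\hat m^2}2-\frac{1+\rho}{2\rho}\dist(\hat m,S_\varepsilon)^2\Big]\Big).
\]
The second term has exponential rate $\Sigma_{eq}(m)-\frac{1+\tau}{2\tau}\dist(m,S_\varepsilon)^2$. The function $F$ is continuous, strictly decreasing on $[-1,1]$ and constant on either side of it, and $|m|<1$. So $\dist(m,S_\varepsilon)\to d$ as $\varepsilon\to0$, which gives the upper bound in Eq.~\ref{main}.

\medskip
\emph{Lower bound.} If $\alpha<\beta$, choose any nonzero $s\in(m_\beta,m_\alpha)$. If $\alpha=\beta=0$, take $s=1$. Condition $t$ on the event that it has the sign of $s$ and that
\[
0\le|t|-R|s|-N^{1/3}\le1 .
\]
This event is independent of $X$ and has probability $\exp\big(-\frac N{2\tau}((1+\tau)s-m)^2+o(N)\big)$.

Under this conditioning, the indicator in Eq.~\ref{KR} equals one with probability tending to one. For $\alpha<\beta$ this follows from Proposition~\ref{p1}, since $\alpha<F(s)<\beta$. For $\alpha=\beta=0$ it follows from Proposition~\ref{p2}(a), which puts the whole spectrum strictly to the left of $t$. (In particular, the result is the same if stability is defined by strictly negative real parts.) Proposition~\ref{p2}(b) bounds the determinant, again with probability tending to one. Hence
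\begin{align*}
\liminf_{N\to\infty}\frac1N\ln\langle\cN(\alpha,\beta)\rangle
&\ge-\ln m-\frac12+\frac{(1+\tau)s^2}2-\frac{((1+\tau)s-m)^2}{2\tau}\\
&=\Sigma_{eq}(m)-\frac{1+\tau}{2\tau}(s-m)^2 .
\end{align*}
Taking the supremum over the admissible $s$ proves Eq.~\ref{main}.

\section{Purely gradient and purely solenoidal coupling}

\emph{The case $\tau=1$.} The upper bound of Section~\ref{s3} applies unchanged, and so does the lower bound for $\alpha=\beta=0$. For $\alpha<\beta$, fix $s\in(m_\beta,m_\alpha)$ and restrict $t$ to $I=[R(s-\eta),R(s+\eta)]$. If $\eta$ and $\varepsilon$ are small, the indicator in Eq.~\ref{KR} equals one outside $B_\varepsilon$. We may thus omit it, with an error of at most $e^{-cN^2/3}$. By (III), the average on the right of Eq.~\ref{add} is at least one for large $N$. Eq.~\ref{square} then bounds the exponent from below by $\Sigma_{eq}(m)-(|s-m|+\eta)^2$. Let $\eta\to0$ and optimize over $s$.

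\medskip
\emph{The case $\tau=0$.} Now $t$ has variance less than $1/N$, so $\Pr\{|t/R-m|>\varepsilon\}\le e^{-cN^2}$. As in Section~\ref{s3}, we may discard this event together with $B_\varepsilon$. If $d>0$, then $F(m)\notin[\alpha,\beta]$, and for small $\varepsilon$ nothing remains of Eq.~\ref{KR}. The limit is then $-\infty$.

Suppose that $m_\beta<m<m_\alpha$. The indicator in Eq.~\ref{KR} equals one with probability tending to one, and Proposition~\ref{p2}(b) applies for every $s\in(0,m)$. Letting $s\uparrow m$ gives the lower bound $\Sigma_{eq}(m)$.

For the upper bound, recall Markov's inequality $\max|p'|\le2N^2\max|p|$ for a polynomial $p$ of degree $N$ on an interval of length one. It implies $\max|p|\le8N^2\int|p|$ on that interval. So, whenever $|t/R-m|\le\varepsilon$,
\[
|\det(t-X)|\le8N^2\int_t^{t+1}|\det(w-X)|\,dw
\le e^{N(m+\varepsilon)^2/2+o(N)}\int_\R|\det(w-X)|\,e^{-\frac{w^2}{2(1+\rho)}}\,dw .
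\]
Average this using Eq.~\ref{add}, substitute into Eq.~\ref{KR}, and let $\varepsilon\to0$. The result is the upper bound $\Sigma_{eq}(m)$, and the proof of the theorem is complete.\qed

\end{document}
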